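# A Short Proof of Asymptotic Optimality for Spatial Weights Matrix Selection and Model Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Yu showed that a Mallows type criterion is asymptotically optimal for selecting, and for averaging over, misspecified spatial weights matrices in a spatial autoregressive model. This paper derives both results from one short argument under their assumptions. With normal disturbances, the only concentration bound needed is a chi-square tail bound. A self-contained moment calculation covers i.i.d. disturbances with $4G$ moments, where $G$ is the integer in their risk conditions. The argument also removes a factor equal to the number of candidates from their risk condition for averaging.

*JEL classification:* C21; C52

*Keywords:* Asymptotic Optimality, Model Averaging, Model Selection, Spatial Autoregressive

## 1 Introduction

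A user of the spatial autoregressive (SAR) model often has several plausible weights matrices. Zhang and Yu (2014, 2018) introduced a Mallows type criterion for choosing one of them or combining the fitted means. Under conditions requiring every candidate to be misspecified, they proved that the resulting squared loss is asymptotically equivalent to the best attainable one.[^1] The approach has since been extended to matrix exponential models by Yang et al. (2022) and to multivariate SAR models by Miao et al. (2025). The aim of this paper is to simplify the proof.

The original proof reduces each of the two theorems to eleven uniform estimates. Four of these are obtained by referring to the proofs of Li (1987), for selection, and Wan et al. (2010), for averaging. A further argument, based on Whittle (1960), treats averaging with nonnormal disturbances. We are not aware of an earlier simplification.

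Our proof rests on three observations.

1. The criterion minus the loss is affine in the weights, so it can be bounded one candidate at a time.
2. The loss need not be shown to be equivalent to the risk. A lower bound up to a constant is enough, and convexity supplies it. This removes all terms involving pairs of candidates, which cause the extra factor in the original condition for averaging.
3. With $p$ regressors, the limiting smoother of each candidate has rank $p$. Its quadratic forms are therefore bounded by the squared length of a projection of the noise on at most $2p$ dimensions.

One lemma on projections then proves both theorems. It is also the only place where normality or higher moments are used.

The ingredients have precedents. Bounding an affine error at the vertices of the simplex is standard in aggregation and averaging (Juditsky and Nemirovski, 2000; Wan et al., 2010; Bellec, 2018). Deviation bounds for projected noise are central to Baraud (2000) and Birgé and Massart (2001). The moment inequalities that we reprove in Appendix A.3 are due to Whittle (1960) and, with a sharp constant for martingales, Rio (2009). Our contribution is the reduction described above.

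Our purpose differs from that of recent work on rates. Peng (2026) obtains minimax oracle inequalities for Mallows averaging of affine estimators with sub-Gaussian errors, using chaining and Maurey sampling. Barnhard (2026) studies averaging of nonlinear estimators under Gaussian noise with known covariance. We seek only asymptotic optimality, but allow estimated smoothers, an inconsistent covariance estimator and finitely many moments.

Section 2 sets out the model. Sections 3 and 4 state the results for selection and averaging, and Section 5 concludes. The Appendices contain the proofs, which use no result from the papers cited above.

[^1]: We follow the statements and numbering of the 2014 manuscript. The selection consistency result of the published version is not considered here.

## 2 Model and Estimation

Consider

$$
\mathbf y=\rho\mathbf W\mathbf y+\mathbf X\boldsymbol\beta+\boldsymbol\epsilon, \tag{1}
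$$

where $\mathbf W$ is a nonrandom $n\times n$ matrix, $\mathbf I_n-\rho\mathbf W$ is invertible, and $\mathbf X$ is a nonrandom $n\times p$ matrix of rank $p\ge1$. The $\epsilon_i$ are i.i.d. with mean zero and variance $\sigma^2>0$. We assume either

$$
\boldsymbol\epsilon\sim \text{Normal}(\mathbf 0,\sigma^2\mathbf I_n) \tag{2}
$$

or

$$
E(\epsilon_i^{4G})\le\kappa<\infty, \tag{3}
$$

where $G$ is the integer in Assumption 1 (for selection) or Assumption 6 (for averaging). Write

$$
\boldsymbol\mu=E(\mathbf y),\qquad \mathbf u=\mathbf y-\boldsymbol\mu=(\mathbf I_n-\rho\mathbf W)^{-1}\boldsymbol\epsilon,\qquad \boldsymbol\Omega=E(\mathbf u\mathbf u^{\mathrm T}).
$$

The candidate matrices are $\mathbf W_1,\ldots,\mathbf W_S$. Let $\widehat\rho_s$ be the maximum likelihood estimator of $\rho$ computed with $\mathbf W_s$, and let $\rho_s^*$ be its nonrandom limit. With $\mathbf P=\mathbf X(\mathbf X^{\mathrm T}\mathbf X)^{-1}\mathbf X^{\mathrm T}$, define

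$$
\widetilde{\mathbf P}_s=(\mathbf I_n-\widehat\rho_s\mathbf W_s)^{-1}\mathbf P(\mathbf I_n-\widehat\rho_s\mathbf W_s),\qquad
\overline{\mathbf P}_s=(\mathbf I_n-\rho_s^*\mathbf W_s)^{-1}\mathbf P(\mathbf I_n-\rho_s^*\mathbf W_s).
$$

Both matrices have rank $p$. Candidate $s$ estimates $\boldsymbol\mu$ by $\widehat{\boldsymbol\mu}_s=\widetilde{\mathbf P}_s\mathbf y$.

For a matrix, $\|\cdot\|$ denotes the largest singular value. Limits are taken as $n\to\infty$, and both $p$ and $S$ may grow with $n$.

## 3 Weights Matrix Selection and Its Asymptotic Optimality

Given an estimator $\widehat{\boldsymbol\Omega}$ of $\boldsymbol\Omega$, put

$$
g_s=\frac{\partial\widehat\rho_s}{\partial\mathbf y^{\mathrm T}}\widehat{\boldsymbol\Omega}\frac{\partial\widetilde{\mathbf P}_s}{\partial\widehat\rho_s}\mathbf y,\qquad
h_s=\operatorname{trace}(\widetilde{\mathbf P}_s\widehat{\boldsymbol\Omega})+g_s .
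$$

The selected index $\widehat s$ minimizes the criterion of Zhang and Yu,

$$
\widehat C_s=\|\widehat{\boldsymbol\mu}_s-\mathbf y\|^2+2h_s. \tag{4}
$$

Let $L_s=\|\widehat{\boldsymbol\mu}_s-\boldsymbol\mu\|^2$, $R_s^*=E\|\overline{\mathbf P}_s\mathbf y-\boldsymbol\mu\|^2$, $\xi_n=\min_sR_s^*$ and $\Delta=\max_s\|\widetilde{\mathbf P}_s-\overline{\mathbf P}_s\|$.

**Assumption 1** *For some positive integer $G$, $\sum_{s=1}^S(R_s^*)^{-G}=o(1)$.*

**Assumption 2** *$\|\boldsymbol\mu\|^2=O(n)$, $\|\boldsymbol\Omega\|=O(1)$ and $\|\widehat{\boldsymbol\Omega}\|=O_p(1)$.*

**Assumption 3** *$\max_s\|\rho_s^*\mathbf W_s\|=O(1)$ and $\max_s\|(\mathbf I_n-\rho_s^*\mathbf W_s)^{-1}\|=O(1)$.*

**Assumption 4** *$\max_s|g_s|/\xi_n=o_p(1)$.*

**Assumption 5** *$p/\xi_n=o(1)$ and $n\Delta/\xi_n=o_p(1)$.*

These are the original Assumptions 1–5.[^2] Assumptions 2 and 3 provide a constant $K$ such that, for all large $n$,

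$$
\|\boldsymbol\Omega\|\le K,\qquad \max_s\|\overline{\mathbf P}_s\|\le K. \tag{5}
$$

The term $g_s$ enters our proof only through its assumed size, so no formula for the derivatives is needed. Assumption 5 excludes a correctly specified candidate, for which $R_s^*$ would be $O(p)$.

**Theorem 1** *Under Assumptions 1–5 and either (2) or (3),*

$$
\frac{L_{\widehat s}}{\min_{1\le s\le S}L_s}\to1\quad\text{in probability.} \tag{6}
$$

This is Theorem 1 of Zhang and Yu (2014), together with the nonnormal extension announced in their Remark.

[^2]: The manuscript prints $\widehat{\mathbf P}_s$ in Assumptions 5 and 6. Its proofs show that $\widetilde{\mathbf P}_s$ is meant.

## 4 Model Averaging and Its Asymptotic Optimality

For $\mathbf w$ in the simplex $\mathcal H=\{\mathbf w\in[0,1]^S:\sum_sw_s=1\}$, let $\widehat{\boldsymbol\mu}(\mathbf w)=\sum_sw_s\widehat{\boldsymbol\mu}_s$. The chosen weight vector $\widehat{\mathbf w}$ minimizes

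$$
\widehat C(\mathbf w)=\|\widehat{\boldsymbol\mu}(\mathbf w)-\mathbf y\|^2+2\sum\nolimits_sw_sh_s \tag{7}
$$

over $\mathcal H$. Define

$$
L(\mathbf w)=\|\widehat{\boldsymbol\mu}(\mathbf w)-\boldsymbol\mu\|^2,\qquad
R^*(\mathbf w)=E\Big\|\sum\nolimits_sw_s\overline{\mathbf P}_s\mathbf y-\boldsymbol\mu\Big\|^2,\qquad
\widetilde\xi_n=\inf_{\mathbf w\in\mathcal H}R^*(\mathbf w).
$$

At the $s$th vertex of $\mathcal H$, the functions $\widehat C$, $L$ and $R^*$ equal $\widehat C_s$, $L_s$ and $R_s^*$.

**Assumption 6** *Assumptions 4 and 5 hold with $\widetilde\xi_n$ in place of $\xi_n$, and, for some positive integer $G$,*

$$
\widetilde\xi_n^{-2G}\sum\nolimits_{s=1}^S(R_s^*)^G=o(1). \tag{8}
$$

The original Assumption 6 requires $S$ times the left side of (8) to vanish, so it implies ours.

**Theorem 2** *Under Assumptions 2, 3 and 6 and either (2) or (3),*

$$
\frac{L(\widehat{\mathbf w})}{\inf_{\mathbf w\in\mathcal H}L(\mathbf w)}\to1\quad\text{in probability.} \tag{9}
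$$

This contains Theorem 2 of Zhang and Yu (2014) and its nonnormal extension. To see the gain, suppose that $\widetilde\xi_n$ has order $n$ and that (3) holds for a given $G$. Then (8) allows $S=o(n^G)$, while the original condition allows $S=o(n^{G/2})$.

## 5 Conclusion

Under the assumptions of Zhang and Yu, the optimality of selection and of averaging follows from one deterministic comparison and one bound on projected noise. The comparison examines single candidates only, which also weakens the risk condition for averaging. We have retained their high level conditions on $g_s$ and $\Delta$, which must still be verified in each application.

## Appendices

### A.1 A Lemma on Projections

**Lemma 1** *Suppose that $\|\boldsymbol\Omega\|\le K$ and that (2) or (3) holds. For each $n$, let $\boldsymbol\Pi_1,\ldots,\boldsymbol\Pi_S$ be nonrandom orthogonal projections of rank at most $d=d_n\ge1$. Let $t_1,\ldots,t_S$ be nonrandom positive numbers with $d/\min_st_s\to0$ and $\sum_st_s^{-G}\to0$. Then*

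$$
\max_s\|\boldsymbol\Pi_s\mathbf u\|^2/t_s=o_p(1).
$$

*Proof under (2).* The covariance matrix of $\boldsymbol\Pi_s\mathbf u$ has at most $d$ nonzero eigenvalues, each at most $K$. Hence

$$
E\exp\{\|\boldsymbol\Pi_s\mathbf u\|^2/(4K)\}\le E\exp(\chi_d^2/4)=2^{d/2}.
$$

Fix $\delta>0$. Since $\min_st_s/d\to\infty$, Markov's inequality gives, for large $n$ and all $s$,

$$
\Pr(\|\boldsymbol\Pi_s\mathbf u\|^2>\delta t_s)\le2^{d/2}e^{-\delta t_s/(4K)}\le t_s^{-G}.
$$

Now sum over $s$. ∎

The case (3) is proved in Appendix A.3.

### A.2 Proof of Theorems 1 and 2

For Theorem 1, let $\mathcal V$ be the set of vertices of $\mathcal H$ and let $a_s=R_s^*$. For Theorem 2, let $\mathcal V=\mathcal H$ and $a_s=\widetilde\xi_n$. In both cases, write $\widehat{\mathbf w}$ for the minimizer of $\widehat C$ over $\mathcal V$, and put $a(\mathbf w)=\sum_sw_sa_s$ and $\xi=\min_sa_s$. The definitions and assumptions give

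$$
a(\mathbf w)\le R^*(\mathbf w)\ \text{ on }\mathcal V,\qquad
\sum\nolimits_s(R_s^*/a_s^2)^G=o(1),\qquad
\frac{p+n\Delta+\max_s|g_s|}{\xi}=o_p(1). \tag{A.1}
$$

In particular, $a_s\le R_s^*$.

Split the estimation error into a nonrandom bias and a remainder:

$$
\widehat{\boldsymbol\mu}_s-\boldsymbol\mu=\mathbf b_s+\mathbf r_s,\qquad
\mathbf b_s=\overline{\mathbf P}_s\boldsymbol\mu-\boldsymbol\mu,\qquad
\mathbf r_s=\overline{\mathbf P}_s\mathbf u+(\widetilde{\mathbf P}_s-\overline{\mathbf P}_s)\mathbf y .
$$

Because $\overline{\mathbf P}_s$ has rank $p$, (5) gives $E\|\overline{\mathbf P}_s\mathbf u\|^2\le K^3p$. Thus $\|\mathbf b_s\|^2\le R_s^*\le\|\mathbf b_s\|^2+K^3p$. Define

$$
\eta=\max_s\frac{|\mathbf u^{\mathrm T}\mathbf b_s|+|\mathbf u^{\mathrm T}\mathbf r_s|+2\|\mathbf r_s\|^2+|h_s|+K^3p}{a_s}.
$$

**Step 1: the loss ratio is controlled by $\eta$.** Suppose that $\eta<1/8$, and let $\mathbf w\in\mathcal V$. We have $\sum_sw_s\mathbf b_s=\{\widehat{\boldsymbol\mu}(\mathbf w)-\boldsymbol\mu\}-\sum_sw_s\mathbf r_s$. By convexity of the squared norm,

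$$
\begin{aligned}
a(\mathbf w)\le R^*(\mathbf w)&=\Big\|\sum\nolimits_sw_s\mathbf b_s\Big\|^2+E\Big\|\sum\nolimits_sw_s\overline{\mathbf P}_s\mathbf u\Big\|^2\\
&\le2L(\mathbf w)+\sum\nolimits_sw_s(2\|\mathbf r_s\|^2+K^3p)\le2L(\mathbf w)+\eta\,a(\mathbf w).
\end{aligned}
$$

Hence $0<\xi\le a(\mathbf w)\le4L(\mathbf w)$. Expanding the square in (7) now yields

$$
\big|\widehat C(\mathbf w)-\|\mathbf u\|^2-L(\mathbf w)\big|
=2\Big|\sum\nolimits_sw_s(h_s-\mathbf u^{\mathrm T}\mathbf b_s-\mathbf u^{\mathrm T}\mathbf r_s)\Big|
\le2\eta\,a(\mathbf w)\le8\eta L(\mathbf w).
$$

Since $\widehat C(\widehat{\mathbf w})\le\widehat C(\mathbf w)$, it follows that $(1-8\eta)L(\widehat{\mathbf w})\le(1+8\eta)L(\mathbf w)$. Therefore

$$
1\le\frac{L(\widehat{\mathbf w})}{\inf_{\mathbf w\in\mathcal V}L(\mathbf w)}\le\frac{1+8\eta}{1-8\eta}. \tag{A.2}
$$

**Step 2: $\eta=o_p(1)$.** Let $\boldsymbol\Gamma_s$ be the orthogonal projection on the span of $\mathbf b_s$. Then $(\mathbf u^{\mathrm T}\mathbf b_s)^2\le R_s^*\|\boldsymbol\Gamma_s\mathbf u\|^2$. By (A.1), Lemma 1 applies with $d=1$ and $t_s=a_s^2/R_s^*$, giving

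$$
\max_s|\mathbf u^{\mathrm T}\mathbf b_s|/a_s=o_p(1).
$$

Next, let $\boldsymbol\Pi_s$ be the orthogonal projection on the span of the columns of $\overline{\mathbf P}_s$ and $\overline{\mathbf P}_s^{\mathrm T}$. Its rank is at most $2p$, and $\overline{\mathbf P}_s=\boldsymbol\Pi_s\overline{\mathbf P}_s\boldsymbol\Pi_s$. Using also $\operatorname{rank}(\widetilde{\mathbf P}_s)=p$, we obtain

$$
\begin{aligned}
|\mathbf u^{\mathrm T}\mathbf r_s|&\le K\|\boldsymbol\Pi_s\mathbf u\|^2+\Delta\|\mathbf u\|\|\mathbf y\|,\\
\|\mathbf r_s\|^2&\le2K^2\|\boldsymbol\Pi_s\mathbf u\|^2+2\Delta^2\|\mathbf y\|^2,\\
|h_s|&\le p(K+\Delta)\|\widehat{\boldsymbol\Omega}\|+|g_s|.
\end{aligned}
\tag{A.3}
$$

Since $1/a_s\le R_s^*/a_s^2$ and $p/\xi\to0$, Lemma 1 applies with $d=2p$ and $t_s=a_s$. It gives $\max_s\|\boldsymbol\Pi_s\mathbf u\|^2/a_s=o_p(1)$.

For the other terms, Assumption 2 gives $E\|\mathbf u\|^2\le Kn$ and $E\|\mathbf y\|^2=O(n)$. Also $\xi\le R_1^*\le(K+1)^2\|\boldsymbol\mu\|^2+K^3p=O(n)$, so (A.1) implies $\Delta=o_p(1)$. The remaining terms in (A.3), and $K^3p$, are thus bounded uniformly in $s$ by

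$$
O_p(1)\,\big(p+n\Delta+\max_s|g_s|\big)=o_p(\xi).
$$

Hence $\eta=o_p(1)$, and (A.2) proves (6) and (9). ∎

### A.3 Proof of Lemma 1 without Normality

Assume (3), and write $|U|_{2G}=\{E(U^{2G})\}^{1/(2G)}$. We first show that martingale differences $U_1,\ldots,U_m$ with finite $2G$th moments satisfy

$$
\Big|\sum\nolimits_iU_i\Big|_{2G}^2\le4^G\sum\nolimits_i|U_i|_{2G}^2. \tag{A.4}
$$

Suppose that $E(V\mid U)=0$, and put $x=|U|_{2G}$ and $v=|V|_{2G}$. In the binomial expansion of $E(U+V)^{2G}$, the term linear in $V$ vanishes. For $2\le k\le2G$, Hölder's inequality gives

$$
|E(U^{2G-k}V^k)|\le x^{2G-k}v^k\le\max(x^{2G-2}v^2,v^{2G}).
$$

The binomial coefficients sum to $4^G$, so

$$
E(U+V)^{2G}\le x^{2G}+4^G\max(x^{2G-2}v^2,v^{2G})\le(x^2+4^Gv^2)^G.
$$

Taking $G$th roots and using induction on $m$ proves (A.4).

Now fix $s$. Put $\mathbf z=\boldsymbol\epsilon/\sigma$, $\mathbf D=\sigma(\mathbf I_n-\rho\mathbf W)^{-1}$ and $\mathbf M=(m_{ij})=\mathbf D^{\mathrm T}\boldsymbol\Pi_s\mathbf D$. Since $\mathbf D\mathbf D^{\mathrm T}=\boldsymbol\Omega$, the symmetric matrix $\mathbf M$ has norm at most $K$ and rank at most $d$. Thus $\operatorname{trace}(\mathbf M)\le Kd$ and $\sum_{i,j}m_{ij}^2\le K^2d$. Moreover,

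$$
\|\boldsymbol\Pi_s\mathbf u\|^2-\operatorname{trace}(\mathbf M)=\sum\nolimits_iU_i,\qquad
U_i=m_{ii}(z_i^2-1)+2z_i\sum\nolimits_{j<i}m_{ij}z_j,
$$

and the $U_i$ are martingale differences.

Below, $c_1$ and $c_2$ depend only on $G$, $K$, $\kappa$ and $\sigma$. By (3), independence, and (A.4) applied to the inner sum, $|U_i|_{2G}^2\le c_1\sum_{j\le i}m_{ij}^2$. A second application of (A.4) gives $E(\sum_iU_i)^{2G}\le c_2d^G$.

Fix $\delta>0$. For large $n$ and all $s$, we have $Kd\le\delta t_s/2$ and $d\le t_s$. Markov's inequality then yields

$$
\Pr(\|\boldsymbol\Pi_s\mathbf u\|^2>\delta t_s)\le\frac{c_2d^G}{(\delta t_s/2)^{2G}}\le c_2(2/\delta)^{2G}t_s^{-G}.
$$

Summing over $s$ completes the proof. ∎
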